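# The Limiting Classifier of Muon with Newton–Schulz Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable multiclass data, Muon with growing Newton–Schulz (NS) depth attains the same spectral margin as Muon with the exact polar factor. Very different classifiers can share that margin. We determine which one NS Muon selects. With learning rates of order $t^{-1/2}$, the normalized iterates converge on every separable dataset whenever the slope of the NS map at zero increases to infinity and is $o(\sqrt t)$. The limit is the max-margin solution that minimizes an explicit spectral penalty, built from the Koenigs function of the NS polynomial. The range $o(\sqrt t)$ is sharp. Two polynomials select the same classifier on all data if and only if they have a common iterate. On an open set of datasets, exact-polar Muon stays away from this limit, and with $k$ classes the two optimizers can disagree on nearly a $1-2/k$ fraction of test inputs. On these datasets, reproducing the exact-polar classifier requires $\Omega(T^{3/2})$ matrix multiplications over $T$ steps, even with time-varying polynomials. This bound is tight.

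## 1 Introduction

Muon updates a weight matrix along an approximation to the polar factor of its momentum (Jordan et al., 2024). Implementations compute the approximation by NS iterations, while much of the theory uses the exact factor. The substitution is justified for questions of generalization only if accurate NS iterations lead to the same predictor.

Separable linear classification is the standard setting in which to test this. Fan et al. (2025) show that exact-polar Muon maximizes the spectral margin. Anonymous (2026) shows that a fixed NS depth can lose part of this margin and that any depth tending to infinity recovers it. That work identifies the limiting classifier at growing depth when the centered max-margin solution is unique.

Uniqueness is a substantial restriction, because the spectral ball has large flat faces. If two classes are much harder to separate than the rest, they fix the optimal margin using a single singular direction. All other directions remain largely undetermined, and with them the predictions on the other classes. We therefore ask:

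*Which classifier does Muon with Newton–Schulz iterations select, and how much depth makes it the exact-polar classifier?*

**Our Contributions.** First, we identify the limit on every separable dataset, with no uniqueness or nondegeneracy assumption (Theorem 4.1). The NS error tends to zero, yet its shape decides among the max-margin solutions. The theorem's range of depths is sharp, and the selection rule determines the polynomial up to iteration (Propositions 4.2 and 4.3). Second, on data with a hard subset of classes, we give an exact relation between depth and the margin of the remaining classes (Theorem 4.4). On such data, every increasing depth schedule with $q_t=o(\sqrt t)$ misses the exact-polar classifier. Third, we show that changing the polynomial cannot remove this cost (Theorem 4.5). Thus $O(\log\log t)$ rounds per step recover the exact-polar margin, while recovering the classifier can take order $\sqrt t$ rounds.

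## 2 Related Work

**Muon optimizer.** The polar update is steepest descent in the spectral norm (Bernstein & Newhouse, 2024). Implementations use tuned or optimized polynomials (Jordan et al., 2024; Amsel et al., 2026). Our selection theorem concerns monotone NS iterations. Our lower bound also allows nonmonotone polynomials.

**Implicit bias in linear classification.** Gradient descent converges to the Euclidean max-margin direction (Soudry et al., 2018). For general geometries, Gunasekar et al. (2018) and Pesme et al. (2024) obtain directional convergence by assuming a unique maximizer. Wang et al. (2026) study smoothed sign descent, where the annealing rate of a stability constant acts as a margin level. At the max-margin endpoint they obtain convergence to the optimal set and note that a tie-breaking rule is missing. The rate $\kappa$ in Theorem 4.4 plays a role similar to theirs. The idea of breaking ties by the next-smallest margin goes back to Rosset et al. (2004). Selection by a vanishing penalty is classical (Attouch & Cominetti, 1996). We also use the dual view of softmax weights (Ji & Telgarsky, 2021) and the relative-entropy potential of Freund & Schapire (1999).

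**Theory of Muon with NS iterations.** Kim & Oh (2026) prove stationarity guarantees at finite depth. Wu et al. (2026) show that fixed depth with a positive normalization stabilizer gives the Frobenius bias, and they recover the spectral margin with growing depth. We work in the unstabilized model of Anonymous (2026) and adapt its momentum estimate and loss potential. Li & Tsuchiya (2026) interpret finite NS, under a fixed normalization, as a regularized best response whose regularizer vanishes with depth. We build on this observation. We identify the limit of the rescaled regularizer and prove that it selects the classifier under Muon's state-dependent Frobenius normalization.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Let $\mathcal B$ be the spectral unit ball of $\mathbb R^{k\times d}$, let $p=\min\{k,d\}$, and let $\widehat W=W/\|W\|_{\rm op}$. Constants $C$ may change between lines. They may depend on the data, initialization and fixed optimizer parameters, but not on time or the depth schedule.

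**Setup.** The samples are $(h_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$, and every class occurs. Let $J=\{(i,c):c\ne y_i\}$. For $j=(i,c)$, put $A_j=(e_{y_i}-e_c)h_i^\top$ and $z_j(W)=\langle A_j,W\rangle$. Define

$$
\mathcal L(W)=\frac1n\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-z_{ic}(W)}\Big),\qquad m(W)=\min_{j\in J}z_j(W).
$$

The optimal margin is $\gamma_*=\max_{\mathcal B}m$, and $\mathcal W_*$ is the set of maximizers. Let $B=\max_j\|A_j\|_*=\max_j\|A_j\|_{\rm F}$.

For a probability vector $\lambda$ on $J$, put $S(\lambda)=\sum_j\lambda_jA_j$. The minimax theorem gives $\gamma_*=\min_\lambda\|S(\lambda)\|_*$. We denote the set of minimizers by $\Delta_*$. For every $\lambda$,

$$
\gamma_*/\sqrt p\le\|S(\lambda)\|_{\rm F}\le B. \tag{1}
$$

**Muon.** For a compact singular value decomposition $M=\sum_i\sigma_iu_iv_i^\top$, let $\mathcal N_\psi(M)=\sum_i\psi(\sigma_i/\|M\|_{\rm F})u_iv_i^\top$. Fix any $W_0$, $\beta\in[0,1)$ and $\eta_0>0$. Starting from $M_{-1}=0$, iterate

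$$
M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L(W_t),\qquad V_t=\mathcal N_{\psi_t}(-M_t),\qquad W_{t+1}=W_t+\eta_tV_t, \tag{2}
$$

where $\eta_t=\eta_0/\sqrt{t+1}$. We write $H_T=\sum_{t<T}\eta_t\sim2\eta_0\sqrt T$.

**Newton–Schulz (NS).** An *NS polynomial* is an odd polynomial $\phi$ that is concave on $[0,1]$ and satisfies $\phi(1)=1$ and $\phi'(1)=0$. It is strictly increasing on $[0,1]$, and $a:=\phi'(0)>1$. Examples include the cubic $\frac32s-\frac12s^3$ and all higher Taylor–NS polynomials.

Depth $q_t$ means $\psi_t=\phi^{\circ q_t}$. Its slope at zero is $\Lambda_t=a^{q_t}$. We represent exact-polar Muon by $q_t=\Lambda_t=\infty$ and $\psi_t\equiv1$ on $(0,1]$.

## 4 Main Results

### 4.1 The Selected Classifier

**Assumption 4.1 (Linear separability).** $\gamma_*>0$. This is assumed throughout.

The *Koenigs function* of $\phi$ (Koenigs, 1884) is

$$
K_\phi(y)=\lim_{q\to\infty}a^q(\phi^{\circ q})^{-1}(y),\qquad 0\le y<1.
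$$

It satisfies $K_\phi(\phi(y))=aK_\phi(y)$, so it is the coordinate in which an NS round becomes multiplication by $a$. For the cubic, $K_\phi(y)=y+\frac4{15}y^3+O(y^5)$. Define

$$
\rho(y)=\int_0^{|y|}K_\phi,\qquad \mathcal R(W)=\sum_i\rho(\sigma_i(W)),\qquad W_\phi=\operatorname*{argmin}_{W\in\mathcal W_*}\mathcal R(W). \tag{3}
$$

Lemma 4.6 shows that $\mathcal R$ is continuous and strictly convex on $\mathcal B$. Hence $W_\phi$ exists and is unique.

**Theorem 4.1 (Limiting classifier).** *For every separable dataset, NS polynomial $\phi$, initialization $W_0$, momentum $\beta\in[0,1)$ and scale $\eta_0>0$, the following hold.*

*(i) Adaptive depth. If $q_t$ is nondecreasing, $q_t\to\infty$ and $a^{q_t}=o(\sqrt t)$, then $\widehat W_T\to W_\phi$.*

*(ii) Horizon-calibrated depth. Let the run of length $T$ use a single depth $q_T$. If $q_T\to\infty$ and $a^{q_T}=o(\sqrt T)$, then the normalized endpoints converge to $W_\phi$.*

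*(iii) Fixed depth. If $W_T^{(q)}$ denotes the run with constant depth $q$, then*

$$
\lim_{q\to\infty}\ \limsup_{T\to\infty}\ \|\widehat W_T^{(q)}-W_\phi\|_{\rm F}=0.
$$

Parts (i) and (ii) cover the $\log\log t$ schedule and the calibration $a^{q_T}\asymp\sqrt T/\log T$ of Anonymous (2026). The limit depends only on the data and the polynomial. The next two results show that neither the upper restriction on depth nor the dependence on the polynomial can be dropped.

**Proposition 4.2 (Sharp depth range).** *Let $\beta=0$, and let finite depths satisfy $\liminf_t a^{q_t}/\sqrt t>0$. There are a separable dataset with $k=d=7$ and an initialization for which $\liminf_T\|\widehat W_T-W_\phi\|_{\rm F}>0$.*

**Proposition 4.3 (Dependence on the polynomial).** *Two NS polynomials satisfy $W_\phi=W_{\tilde\phi}$ on every separable dataset if and only if $\phi^{\circ l}=\tilde\phi^{\circ l'}$ for some $l,l'\ge1$.*

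In particular, the cubic and quintic Taylor iterations have different implicit biases even as their errors tend to zero.

### 4.2 How NS Depth Separates Muon from Its Exact-Polar Model

We now consider data on which some classes are harder to separate than the others. For $\mathcal C\subsetneq[k]$ with $|\mathcal C|\ge2$, let $P$ be the orthogonal projection onto $\operatorname{span}\{e_c-e_{c'}:c,c'\in\mathcal C\}$. Let $J_1$ contain the pairs $(i,c)$ with $y_i,c\in\mathcal C$, and let $J_2=J\setminus J_1$. Write $m_1$ and $m_2$ for the minimum margins over $J_1$ and $J_2$.

**Assumption 4.2 (Hard subset of classes).** (a) The function $m_1$ has a unique maximizer $X$ over $\{W\in\mathcal B:PW=W\}$, and $XX^\top=P$. (b) The remaining constraints admit a larger margin:

$$
\gamma_2:=\max\{m_2(W):W\in\mathcal B,\ PW=X\}>m_1(X).
$$

Part (a) is automatic when $|\mathcal C|=2$, since the problem is then a binary Euclidean max-margin problem. Section 5 shows that the assumption holds on a nonempty open set of datasets. Since $m_1(W)=m_1(PW)$, it implies

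$$
\gamma_*=m_1(X),\qquad \mathcal W_*=\{W\in\mathcal B:PW=X,\ m_2(W)\ge\gamma_*\}.
$$

Let $\mathcal W_2=\{W\in\mathcal W_*:m_2(W)=\gamma_2\}$ be the max-margin solutions that also maximize $m_2$.

**Theorem 4.4 (Depth and the second margin).** *Suppose Assumption 4.2 holds. Let $q_t\in\mathbb N_0\cup\{\infty\}$ be nondecreasing, with $q_t\to\infty$ and $q_t\log a/H_t\to\kappa\in[0,\infty]$. Every limit point of $\widehat W_T$ lies in $\mathcal W_*$, and*

$$
\liminf_{T\to\infty}m_2(\widehat W_T)=\min\{\gamma_*+\kappa,\ \gamma_2\}. \tag{4}
$$

*In particular, $\operatorname{dist}(\widehat W_T,\mathcal W_2)\to0$ if and only if $\kappa\ge\gamma_2-\gamma_*$. This includes exact-polar Muon. If $\kappa=0$, then $\widehat W_T\to W_\phi$, and $W_\phi\notin\mathcal W_2$.*

**Comparison with exact-polar Muon.** A constraint whose margin exceeds the minimum by $x$ has relative gradient weight of order $e^{-x}$. The polar map restores such a weak direction to full size, while NS amplifies it by a factor of at most order $a^q$. Each round therefore supports about $\log a$ of additional unnormalized margin. Margins grow like $\sqrt t$, so the depth must grow at that rate too.

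The same obstruction applies to other polynomials.

**Theorem 4.5 (Cost of the exact-polar bias).** *Suppose Assumption 4.2 holds. Run (2) with any odd polynomials satisfying $c_0s\le\psi_t(s)\le1$ on $[0,1]$, for a fixed $c_0>0$. If $\operatorname{dist}(\widehat W_T,\mathcal W_2)\to0$, then*

$$
\sum_{t<T}\log_2\deg\psi_t=\Omega(T^{3/2}).
$$

An evaluation with $l$ matrix multiplications has degree at most $2^l$ (Anonymous, 2026, Lemma C.2). Thus $\Omega(T^{3/2})$ multiplications are needed to approach $\mathcal W_2$, and Theorem 4.4 attains this order. After rescaling, the hypothesis includes every fixed odd polynomial that is positive on $(0,1]$ and has positive slope at zero. Muon's tuned five-step quintic is one such polynomial.

### 4.3 Proof Sketches

The proofs rest on three lemmas, established in Appendix B. The first identifies an NS update as a nearly optimal response to a penalized problem.

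**Lemma 4.6 (NS as a penalized best response).** *The penalty $\mathcal R$ is continuous and strictly convex on $\mathcal B$, and $\mathcal R\ge\frac12\|\cdot\|_{\rm F}^2$. There are numbers $\omega_q\downarrow0$ such that, for $S\ne0$, $V=\mathcal N_{\phi^{\circ q}}(S)$ and $W\in\mathcal B$,*

$$
\langle S,V-W\rangle\ge\frac{\|S\|_{\rm F}}{a^q}\big(\mathcal R(V)-\mathcal R(W)-\omega_q\big). \tag{5}
$$

For the exact polar factor, (5) holds with right-hand side zero. Next, let $\lambda_t$ be the probability vector with $\lambda_{t,j}\propto e^{-z_j(W_t)}$.

**Lemma 4.7 (Momentum tracking).** *Suppose $c_0s\le\psi_t(s)\le1$ on $(0,1]$. Then $-M_t$ is a positive multiple of $S_t:=S(\tilde\lambda_t)$ for a probability vector $\tilde\lambda_t$. There are $C$ and $t_0$, uniform over such sequences $(\psi_t)$, for which*

$$
m(W_t)\ge H_t/C,\qquad \max_j|\tilde\lambda_{t,j}/\lambda_{t,j}-1|\le C\eta_t\qquad(t\ge t_0).
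$$

Put $r_t=\|S_t\|_{\rm F}$. The main difficulty is the factor $r_t$ in (5). Summing (5) controls an average of $\mathcal R(V_t)$ with weights $\eta_tr_t/\Lambda_t$, whereas the classifier averages $V_t$ with weights $\eta_t$. When $\Delta_*$ is not a singleton, there is no evident reason for $r_t$ to converge. We show that it varies slowly enough.

For $\lambda^\circ\in\Delta_*$, define

$$
E_t(\lambda^\circ)=\mathrm{KL}(\lambda^\circ\|\lambda_t),\qquad g_t=\inf_{\lambda^\circ\in\Delta_*}E_t(\lambda^\circ),\qquad \alpha_t=\eta_t+1/\Lambda_t.
$$

**Lemma 4.8 (Slow variation of the normalization).** *Let the depths be nondecreasing. For $\lambda^\circ\in\Delta_*$ and $t\ge s\ge t_0$,*

$$
E_{t+1}(\lambda^\circ)-E_t(\lambda^\circ)\le\eta_t\big(\gamma_*-\langle S_t,V_t\rangle\big)+C\eta_t^2, \tag{6}
$$

$$
\big|r_t-\|S(\lambda^\circ)\|_{\rm F}\big|\le C\sqrt{E_s(\lambda^\circ)+\alpha_s(H_t-H_s)}+C\eta_s. \tag{7}
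$$

*Moreover, for every $\zeta>0$ there is $C_\zeta\ge1$ such that $g_t\le\zeta$ whenever $\alpha_s\le1/C_\zeta$ and $H_t\ge C_\zeta H_s$.*

To prove Theorem 4.1, we divide time into blocks of total step size about $\delta\Lambda_t$ and choose a new dual optimum at the start of each block. By (7), a block is short enough for $r_t$ to be nearly constant. Since $g_t$ is small, it is also long enough for (6) to bound the average penalty. This gives the bound with the correct weights $\eta_t$, and Jensen's inequality identifies the limit. Theorem 4.4 applies (5) to a competitor that agrees with $V_t$ on the hard classes. Appendix A gives the complete arguments.

## 5 A Worked Example

Take $d=k\ge3$, $\Pi=I-\mathbf 1\mathbf 1^\top/k$, $u=(e_1-e_2)/\sqrt2$ and $\delta\in(0,1)$. Give class $c$ the single sample $h_c$, where

$$
h_{1,2}=\Pi(e_1+e_2)\pm\tfrac\delta2(e_1-e_2),\qquad h_c=\Pi e_c\quad(c\ge3).
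$$

**Proposition 5.1.** *Assumption 4.2 holds with $\mathcal C=\{1,2\}$ for this dataset and all sufficiently small perturbations of its features. On this dataset, exact-polar Muon converges in direction to $\Pi$, while $W_\phi\to uu^\top$ as $\delta\to0$. The probability that the two classifiers disagree on a standard Gaussian input tends to $1-2/k$.*

*Proof.* Averaging the two constraints in $J_1$ gives $m_1(uv^\top)\le\delta\langle u,v\rangle$, with equality at $v=u$. Thus $X=uu^\top$ and $m_1(X)=\delta$.

Direct evaluation gives $m_2(\Pi)=1$. The average of the matrices $A_j$ belonging to the samples $c\ge3$ is

$$
\frac{k}{(k-1)(k-2)}\sum_{c\ge3}\Pi e_c(\Pi e_c)^\top .
$$

It is positive semidefinite, has trace one, and has the same range as $\Pi-uu^\top$. Hence $\gamma_2=1>\delta$, and every $W\in\mathcal W_2$ is the identity on this range. It also fixes $u$, so $W=\Pi+s\mathbf 1\mathbf 1^\top/k$ with $|s|\le1$. Muon's updates have zero column sums, which forces $s=0$ at a limit point. Theorem 4.4 gives the exact-polar limit $\Pi$.

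The matrix $X+\delta(\Pi-X)$ has margin $\delta$ and lies in $\mathcal W_*$. Write $W_\phi=X+Z$. Since $W_\phi\in\mathcal B$ and $u^\top W_\phi=u^\top$, we have $Zu=Z^\top u=0$. Minimality gives $\frac12\|Z\|_{\rm F}^2\le\mathcal R(Z)\le(k-2)\rho(\delta)\to0$. On an input $x$, the classifier $\Pi$ predicts the index of the largest coordinate, while $uu^\top$ predicts the index of the larger of $x_1,x_2$. These disagree with probability $1-2/k$.

Under a perturbation of the features, the unique maximizer $X'$ in part (a) varies continuously. The matrix $X'+(\Pi-X)(I-X'^\top X')$ is feasible in part (b) and is close to $\Pi$. The strict inequality therefore persists. ∎

In this example, NS Muon with $q_t\uparrow\infty$ and $q_t=o(\sqrt t)$ learns a nearly rank-one classifier. Exact-polar Muon learns one with $k-1$ equal singular values. Both have the optimal spectral margin.

## 6 Discussion and Conclusion

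The spectral margin describes only part of Muon's implicit bias. At slowly growing depth, the rest is determined by the Koenigs function of the NS polynomial. By Theorems 4.1(iii) and 4.4, the large-depth limit of this bias can differ from the bias of the exact polar map.

The results are asymptotic and concern full-batch linear classification in exact arithmetic, without a stabilizer. We do not prove that the direction converges at a fixed depth, or in the intermediate range $0<\kappa<\gamma_2-\gamma_*$. Proposition 4.2 uses a specially chosen initialization. For nonmonotone tuned polynomials, Theorem 4.5 rules out the exact-polar classifier but does not identify the one selected.

## A Linear Classification

We first record two consequences of Lemmas 4.6 and 4.7. Taking $W$ to be the polar factor of $S_t$ in (5) gives

$$
\langle S_t,V_t\rangle\ge\|S_t\|_*-C/\Lambda_t\ge\gamma_*-C/\Lambda_t. \tag{8}
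$$

For nonempty $J'\subseteq J$, let $\Phi_{J'}(W)=\log\sum_{j\in J'}e^{-z_j(W)}$. Let $S_t^{J'}$ be the average of the $A_j$, $j\in J'$, with weights proportional to $\tilde\lambda_{t,j}$. Second derivatives of $\Phi_{J'}$ along directions in $\mathcal B$ are at most $B^2$. Lemma 4.7 therefore gives

$$
\Phi_{J'}(W_{t+1})-\Phi_{J'}(W_t)=-\eta_t\langle S_t^{J'},V_t\rangle+O(\eta_t^2). \tag{9}
$$

We write $\Phi=\Phi_J$ and $\bar V_T=H_T^{-1}\sum_{t<T}\eta_tV_t=(W_T-W_0)/H_T\in\mathcal B$.

### A.1 Full Selection Theorem

All three parts of Theorem 4.1 follow directly from the next statement.

**Theorem A.1.** *Fix the data, $\phi$, $W_0$, $\beta$ and $\eta_0$. For every $\zeta>0$ there is $\theta\in(0,1)$ with the following property. If the depths are nondecreasing, $q_{\lfloor\theta T\rfloor}\ge1/\theta$ and $\Lambda_{T-1}\le\theta\sqrt T$, then $\|\widehat W_T-W_\phi\|_{\rm F}\le\zeta$.*

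*Proof.* It suffices to prove $\widehat W_T\to W_\phi$ along any sequence of such runs with $\theta\to0$. All $o(\cdot)$ terms refer to this sequence.

Put $s_0=\lfloor\theta T\rfloor$. The hypotheses force $T\ge\theta^{-2}$. Thus $s_0\to\infty$, $H_{s_0}=o(H_T)$ and $\Lambda_{T-1}=o(H_T)$. Uniformly over $s_0\le t<T$,

$$
\alpha_t=o(1),\qquad\omega_{q_t}=o(1),\qquad\eta_t\Lambda_t\le\eta_0\sqrt\theta=o(1).
$$

**Margin.** Summing (9) and using (8) gives $m(W_T)\ge-\Phi(W_T)\ge(\gamma_*-o(1))H_T$. Every limit point of $\bar V_T$ therefore lies in $\mathcal W_*$.

**Blocks.** Fix $\delta\in(0,1)$. Lemma 4.8 gives $s_1\ge s_0$ such that $H_{s_1}=o(H_T)$ and $g_t\le\delta^2$ for $s_1\le t<T$. Define the length of a time interval $I$ by $|I|=\sum_{t\in I}\eta_t$.

Split $[s_1,T)$ into maximal intervals of constant depth. Split each one, with slope $\Lambda$, into blocks of length between $\delta\Lambda$ and $2\delta\Lambda$, leaving a remainder of length less than $\delta\Lambda$. This is possible because eventually $\eta_{s_0}\le\delta$. The remainders have total length at most $\sum_{q\le q_{T-1}}a^q=o(H_T)$.

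**One block.** Let a block $I$ start at $s$. Choose $\lambda^\circ\in\Delta_*$ with $E_s(\lambda^\circ)\le2\delta^2$, and put $r^\circ=\|S(\lambda^\circ)\|_{\rm F}$. Eventually $\alpha_s|I|\le4\delta$, so (7) gives

$$
|r_t-r^\circ|\le C\sqrt\delta+o(1)\qquad(t\in I). \tag{10}
$$

Since $\langle S_t,W_\phi\rangle\ge\gamma_*$, inequality (5) gives

$$
r_t\big(\mathcal R(V_t)-\mathcal R(W_\phi)-\omega_{q_t}\big)\le\Lambda\big(\langle S_t,V_t\rangle-\gamma_*\big).
$$

Multiply by $\eta_t$ and sum over $I$. Using (6) and the nonnegativity of relative entropy, we obtain

$$
\sum_{t\in I}\eta_tr_t\big(\mathcal R(V_t)-\mathcal R(W_\phi)\big)\le2\delta^2\Lambda+C\sum_{t\in I}\eta_t(\eta_t\Lambda+\omega_{q_t})\le(2\delta+o(1))|I|.
$$

The penalty is bounded, and $r^\circ\ge\gamma_*/\sqrt p$. By (10), we may replace $r_t$ by $r^\circ$ and divide:

$$
\sum_{t\in I}\eta_t\big(\mathcal R(V_t)-\mathcal R(W_\phi)\big)\le(C\sqrt\delta+o(1))|I|.
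$$

This estimate is uniform over blocks, and $C$ does not depend on $\delta$.

**Conclusion.** Sum over blocks. The omitted times have length $o(H_T)$, so Jensen's inequality gives $\mathcal R(\bar V_T)\le\mathcal R(W_\phi)+C\sqrt\delta+o(1)$. As $\delta$ is arbitrary, every limit point of $\bar V_T$ minimizes $\mathcal R$ on $\mathcal W_*$. Hence $W_T/H_T\to W_\phi$. Finally, $\gamma_*>0$ implies $\|W_\phi\|_{\rm op}=1$. ∎

### A.2 Sharpness and Dependence on the Polynomial

**A family of datasets.** Index classes and coordinates by $\mathbb Z_7$. For $i=1,2,3$, let $\Pi_i$ project onto the plane spanned by $(\cos(2\pi ic/7))_c$ and $(\sin(2\pi ic/7))_c$. Write $W(w)=\sum_iw_i\Pi_i$ for $w\in\mathbb R^3$.

Given $\tau,\delta\in(0,1)$ and $\Gamma,L>0$, put

$$
b=(-\tau,1,\delta),\qquad x^\pm=\Gamma\big((1,0,0)\pm b\big),\qquad
h^\pm=L\Pi_1(e_0+e_1)+\sum_{i=1}^3x_i^\pm\frac{\Pi_i(e_0-e_1)}{\|\Pi_i(e_0-e_1)\|^2}.
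$$

The dataset consists of the 28 samples $(gh^\pm,g(0))$, where $g$ ranges over the dihedral permutations of $\mathbb Z_7$.

The loss, $m$ and $\mathcal R$ are invariant under $W\mapsto gWg^\top$. Centering the columns of $W$ preserves margins and does not increase singular values. By uniqueness, $W_\phi$ is invariant and has zero column sums. Such matrices are exactly those of the form $W(w)$.

Write $z_j(W(w))=\langle x_j,w\rangle$. For the sample $(h^\pm,0)$ and competitor $1$, we have $x_j=x^\pm$. For a competitor $c\notin\{0,1\}$, we have $x_j=(L\ell_c,0,0)+O(\Gamma)$, where

$$
\ell_c=(e_0-e_c)^\top\Pi_1(e_0+e_1)=\tfrac47\cos\tfrac\pi7\Big(\cos\tfrac\pi7-\cos\tfrac{(2c-1)\pi}7\Big)>0.
$$

By symmetry, the other samples give the same vectors. Choose $L$ so large that all margins of the second kind are at least $2\Gamma w_1$ on the cone $|w_2|,|w_3|\le2w_1$.

Now $m(W(w))\le\Gamma(w_1-|\langle b,w\rangle|)$, with equality on this cone. The data are therefore separable, with $\gamma_*=\Gamma$. A matrix $W(w)\in\mathcal B$ is optimal exactly when $w_1=1$ and $w_2+\delta w_3=\tau$. Since $\mathcal R(W(w))=2\sum_i\rho(w_i)$, the Lagrange condition gives

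$$
W_\phi=W(1,y,z),\qquad y+\delta z=\tau,\qquad K_\phi(z)=\delta K_\phi(y),\qquad0<z<y<\tau. \tag{11}
$$

These equations have a solution because $K_\phi$ is an increasing homeomorphism of $[0,1)$ onto $[0,\infty)$; see Appendix B.1. By convexity, that solution is the minimizer.

**Proof of Proposition 4.3.** Replacing a polynomial by an iterate does not change its Koenigs function. This proves sufficiency.

Conversely, suppose the selected classifiers always agree. Fix $y\in(0,1)$. For small $z>0$, take $\delta=K_\phi(z)/K_\phi(y)$ and $\tau=y+\delta z$. Applying (11) to both polynomials gives

$$
K_{\tilde\phi}(y)/K_\phi(y)=K_{\tilde\phi}(z)/K_\phi(z).
$$

The right-hand side tends to one as $z\to0$. Thus the Koenigs functions coincide. Both polynomials act as multiplications in this coordinate, so they commute.

The theorem of Julia (1922) and Ritt (1923) states that two commuting polynomials of degree at least two have a common iterate, unless each is affinely conjugate to a power map or to a Chebyshev polynomial up to sign. A power map has one finite critical point, and a signed Chebyshev polynomial has no finite fixed critical point. Since $\phi$ has the two fixed critical points $\pm1$, it is not exceptional. ∎

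**Proof of Proposition 4.2.** Take $\tau=2/3$ and $\delta=\min\{0.01,\ 0.1/K_\phi(2/3)\}$. In (11), we then have $z\le K_\phi(z)\le0.1$. By hypothesis, we can choose $\Gamma$ so that

$$
\Lambda_t\eta_t\delta\Gamma/200\ge K_\phi(0.99)\quad\text{for all large }t. \tag{12}
$$

Choose $L$ as above.

Start at $W_0=W(|Z|,Z,0)$, where $Z\in\mathbb R$ is a parameter. Symmetry gives $W_t=W(w_t)$ and $V_t=W(v_t)$, with

$$
v_{t,i}=\phi^{\circ q_t}\Big(\frac{\bar x_{t,i}}{\sqrt2\|\bar x_t\|}\Big),\qquad\bar x_t=\sum_j\tilde\lambda_{t,j}x_j.
$$

These quantities are continuous in $Z$, and all estimates below are uniform in $Z$. Each $x_j$ has first coordinate at least $\Gamma/3$, so $0<v_{t,1}\to1$. For large $t$, it follows that $w_{t,1}\ge|Z|+H_t/2$ and that $w_t$ lies in the cone.

Put $\xi_t=-\langle b,w_t\rangle/\eta_t$. Because $\beta=0$, the weights $\tilde\lambda_t$ are proportional to the current softmax probabilities. Thus, when $|\xi_t|\le1$,

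$$
\bar x_t=\Gamma\big((1,0,0)+\tanh(\Gamma\eta_t\xi_t)\,b\big)+O(e^{-\Gamma H_t/2}).
$$

If also $|\xi_t|\ge0.01$ and $t$ is large, the arguments defining $v_{t,2}$ and $v_{t,3}$ have the sign of $\xi_t$ and magnitude at least $\delta\Gamma\eta_t/200$. We use (12), the inequality $K_\phi(\phi^{\circ q}(s))\ge a^qs$, and the recursion $\xi_{t+1}=(\eta_t/\eta_{t+1})(\xi_t-\langle b,v_t\rangle)$. They give a time $t_1$, independent of $Z$, after which:

1. If $0.01\le|\xi_t|\le1$, then $v_{t,2}$ and $v_{t,3}$ have the sign of $\xi_t$ and magnitude at least $0.99$.
2. If $|\xi_t|\le1$, then $|\xi_{t+1}-\xi_t-\frac23+v_{t,2}|\le0.02$.

Call a compact parameter interval $I$ *crossing at $t$* if $\xi_t(I)=[-0.01,0.01]$. Since $\eta_{t_1}\xi_{t_1}=\frac23|Z|-Z+O(H_{t_1})$ takes every real value, a crossing interval at $t_1$ exists.

Suppose $I$ is crossing at $t\ge t_1$. The two properties give $\xi_{t+1}(I)\supseteq[0,1]$. Choose a compact interval $I'\subseteq I$ with $\xi_{t+1}(I')=[\frac12,\frac56]$. On $I'$, each of the next two steps decreases $\xi$ by an amount within $0.03$ of $\frac13$. Hence $v_{t+1,3},v_{t+2,3}\ge0.99$ on $I'$, and $\xi_{t+3}(I')\supseteq[-0.1,0.1]$. Some subinterval of $I'$ is therefore crossing at $t+3$.

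Choose $Z$ in the intersection of the resulting nested intervals. On its trajectory, $v_{t,3}\ge0.99$ on two of every three steps, and $v_{t,3}\ge-1$ on the third. Thus $\liminf w_{T,3}/H_T\ge0.98/3>0.3$. Since $\|W_T\|_{\rm op}/H_T\to1$ and $z\le0.1$, the normalized iterates stay away from $W_\phi$. ∎

### A.3 Proof of Theorem 4.4

Call a bounded sequence $o_t$ *negligible* if $\sum_{t<T}\eta_t|o_t|=o(H_T)$. We will use that $m_2(X)\le0$. Indeed, for a sample outside $\mathcal C$, the matrix $X$ gives the correct class score zero, while the scores in $\mathcal C$ sum to zero.

**The hard classes.** By (8) and (9),

$$
(\gamma_*-o(1))H_T\le-\Phi(W_T)\le m(W_T)\le\gamma_*\|W_T\|_{\rm op}\le\gamma_*H_T+C.
$$

Thus $\|W_T\|_{\rm op}\sim H_T$, all limit points lie in $\mathcal W_*$, and $P\bar V_T\to X$.

Put $\chi_t=\|PV_t-X\|_{\rm F}$. Since $\|PV_t\|_{\rm F}^2\le\operatorname{rank}P=\|X\|_{\rm F}^2$, we have $\chi_t^2\le2\langle X,X-PV_t\rangle$. Averaging and applying Cauchy–Schwarz shows that $\chi_t$ is negligible.

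**The remaining constraints.** Define

$$
\nu_t=\sum_{j\in J_2}\tilde\lambda_{t,j},\qquad\mu_t=\nu_t\Lambda_t/r_t,\qquad u_t=\langle S_t^{J_2},V_t\rangle.
$$

Lemma 4.7 gives

$$
\log\nu_t=m(W_t)-m_2(W_t)+O(1). \tag{13}
$$

In singular-vector coordinates, $V_t=S_tG_t$ for a matrix $G_t$ with $\|G_t\|_{\rm op}\le r_t^{-1}\sup_s\psi_t(s)/s$. Since $(I-P)A_j=0$ for $j\in J_1$,

$$
\|(I-P)V_t\|_{\rm F}\le\frac{B\nu_t}{r_t}\sup_{0<s\le1}\frac{\psi_t(s)}s. \tag{14}
$$

For NS maps, the right-hand side is $B\mu_t$.

Next, fix $W\in\mathcal W_*$ and put $Z=W-X$. Then $PZ=0$. The contraction $W^\top$ is isometric on the range of $P$, so $WW^\top P=P$. This gives $ZX^\top=0$. Set

$$
Y=PV_t,\qquad W'=Y+Z(I-Y^\top Y).
$$

We have $W'^\top W'\preceq Y^\top Y+(I-Y^\top Y)^2\preceq I$, so $W'\in\mathcal B$. Also, $W'-W=(Y-X)-Z(Y-X)^\top Y$ has Frobenius norm at most $2\chi_t$.

Since $P(V_t-W')=0$, the constraints in $J_1$ contribute nothing to $\langle S_t,V_t-W'\rangle$. Apply (5) to $W'$ and divide by $\nu_t$:

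$$
u_t\ge m_2(W)-2B\chi_t+\frac{\mathcal R(V_t)-\mathcal R(W)-o_t}{\mu_t}. \tag{15}
$$

Here $o_t=\omega_{q_t}+|\mathcal R(W')-\mathcal R(W)|$ is negligible by uniform continuity. For exact-polar steps, the last term is zero.

**Proof of (4).** The upper bound $\gamma_2$ holds because all limit points lie in $\mathcal W_*$. If $\liminf m_2(W_t)/H_t>\gamma_*+\kappa$, then (13) gives $\mu_t\to0$. By (14), $\bar V_T\to X$, contradicting $m_2(X)\le0$.

For the lower bound, fix $\ell<\min\{\gamma_*+\kappa,\gamma_2\}$ and put $f_t=\ell H_t+\Phi_{J_2}(W_t)$. At large times with $f_t\ge0$, equation (13) gives $\mu_t\ge e^{cH_t}$ for some $c>0$. Inequality (15) with $W\in\mathcal W_2$ then gives $u_t\ge\ell-2B\chi_t$. By (9), at those times,

$$
f_{t+1}-f_t\le2B\eta_t\chi_t+C\eta_t^2.
$$

All increments of $f_t$ are bounded. Summing from the last time at which $f_t<0$, or from a fixed large time if that is later, gives $f_T\le o(H_T)$. Hence $\liminf m_2(W_T)/H_T\ge\ell$, which proves (4).

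**Selection when $\kappa=0$.** Lemma 4.8 gives $g_t\to0$. By Pinsker's inequality, $\lambda_t$ approaches $\Delta_*$. Thus $\|S_t\|_*\to\gamma_*$, and (8) gives $\langle S_t,V_t\rangle\to\gamma_*$.

Divide large times into consecutive blocks of length between one and two. Let $\bar r_t$ be the value of $r$ at the start of the block containing $t$. By (7), $r_t/\bar r_t\to1$, and the jumps of $\bar r_t$ tend to zero. Since $\Lambda_t$ is nondecreasing and $\kappa=0$, the total variation of $\log(\Lambda_t/\bar r_t)$ up to time $T$ is $o(H_T)$. Define

$$
x_t=\Phi_{J_2}(W_t)-\Phi(W_t)+\log(\Lambda_t/\bar r_t).
$$

Then $e^{x_t}/\mu_t\to1$, and (9) gives

$$
x_{t+1}-x_t=-\eta_t(u_t-\gamma_*)+d_t,\qquad\sum_{t<T}|d_t|=o(H_T).
$$

Fix a large $N$ and put $F(x)=N\log(1+e^x/N)$. This function is nonnegative, with $0\le F',F''\le N$. Expanding $F(x_{t+1})$ and summing gives

$$
\sum_{t<T}\eta_tF'(x_t)(u_t-\gamma_*)\le o(H_T). \tag{16}
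$$

We claim that, for a negligible sequence $o'_t$ and a constant $C$ independent of $N$,

$$
F'(x_t)(u_t-\gamma_*)\ge\mathcal R(V_t)-\mathcal R(W_\phi)-C/\sqrt N-o'_t. \tag{17}
$$

If $e^{x_t}\le\sqrt N$, then $F'(x_t)/\mu_t=1+O(N^{-1/2})+o(1)$, and (17) follows from (15) with $W=W_\phi$.

If $e^{x_t}>\sqrt N$, then $F'(x_t)\ge\sqrt N/2$. For large $N$ and $t$, inequality (15) with $W\in\mathcal W_2$ gives $u_t-\gamma_*\ge(\gamma_2-\gamma_*)/2-2B\chi_t$. The left-hand side of (17) is therefore at least

$$
\sqrt N(\gamma_2-\gamma_*)/4-2BN\chi_t\ge\max_{\mathcal B}\mathcal R-2BN\chi_t.
$$

This proves the claim.

Combining (16), (17) and Jensen's inequality gives $\limsup\mathcal R(\bar V_T)\le\mathcal R(W_\phi)+C/\sqrt N$. Letting $N\to\infty$ shows that $\widehat W_T\to W_\phi$. Finally, (4) gives $m_2(W_\phi)=\gamma_*<\gamma_2$. ∎

### A.4 Proof of Theorem 4.5

Lemma 4.7 applies to these polynomials, and so do (13) and (14). The lemma gives $\|W_t\|_{\rm op}=\Omega(\sqrt t)$. By hypothesis,

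$$
m_2(W_t)-m(W_t)=(\gamma_2-\gamma_*+o(1))\|W_t\|_{\rm op}.
$$

Hence (13) gives $\nu_t\le e^{-c\sqrt t}$ for some $c>0$ and all large $t$.

Let $n_t=\deg\psi_t$. Since $|\psi_t|\le1$ on $[-1,1]$, Bernstein's inequality gives $|\psi_t'(s)|\le n_t/\sqrt{1-s^2}$. Thus $\psi_t(s)\le n_t\arcsin s\le2n_ts$. By (14),

$$
\|(I-P)V_t\|_{\rm F}\le Cn_te^{-c\sqrt t}.
$$

Call a step *expensive* if $\log n_t>c\sqrt t/2$. The other steps contribute only $O(1)$ in total to $(I-P)W_T$.

The compact set $\mathcal W_*$ does not contain $X$, so $\|(I-P)W\|_{\rm F}$ is bounded away from zero on it. It follows that $\|(I-P)W_T\|_{\rm F}=\Omega(\sqrt T)$. If $N_T$ of the first $T$ steps are expensive, they contribute at most $\sqrt p\,H_{N_T}$, because the learning rates decrease. Therefore $N_T=\Omega(T)$, and

$$
\sum_{t<T}\log n_t\ge\frac c2\sum_{t<N_T}\sqrt t=\Omega(T^{3/2}).\qquad∎
$$

## B Technical Lemmas

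### B.1 The Koenigs Function and Proof of Lemma 4.6

Let $K_q=a^q(\phi^{\circ q})^{-1}$ on $[0,1]$. Concavity gives $\phi(s)\le as$, so $K_q$ increases with $q$. Each $K_q$ is convex, and $K_q(y)-y$ is nondecreasing because $(\phi^{\circ q})'\le a^q$.

Fix $y\in(0,1)$ and put $y_q=(\phi^{\circ q})^{-1}(y)$. The ratio $s/\phi(s)$ increases and is less than one on $(0,1)$. Hence $y_q\le y\,(y/\phi(y))^q$. Moreover,

$$
K_{q+1}(y)/K_q(y)=ay_{q+1}/\phi(y_{q+1})=1+O(y_{q+1}^2).
$$

The product of these ratios converges. Thus $K_\phi$ is finite on $[0,1)$, and $K_\phi(y)/y\to1$ as $y\downarrow0$. The limit is convex and continuous, $K_\phi(y)-y$ is nonnegative and nondecreasing, and $K_\phi\circ\phi=aK_\phi$.

Let $b_l=\phi^{\circ l}(1/2)$, so that $b_l\uparrow1$. Then $K_\phi(b_l)=a^lK_\phi(1/2)\to\infty$. Since $\phi'(1)=0$, we have $1-b_{l+1}=O((1-b_l)^2)$. Consequently,

$$
\int_{1/2}^1K_\phi\le K_\phi(1/2)\sum_la^{l+1}(1-b_l)<\infty.
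$$

So $\rho$ is continuous on $[-1,1]$, and $\rho(y)-y^2/2$ is even, nonnegative and convex. A convex function that is invariant under permutations and sign changes gives a convex matrix function when applied to singular values (Lewis, 1995). Hence $\mathcal R-\frac12\|\cdot\|_{\rm F}^2$ is nonnegative and convex on $\mathcal B$. This proves the stated properties of $\mathcal R$.

Define $\rho_q$ and $\mathcal R_q$ as in (3), with $K_q$ in place of $K_\phi$. Monotone convergence gives

$$
0\le\mathcal R-\mathcal R_q\le\omega_q:=p\int_0^1(K_\phi-K_q)\downarrow0.
$$

Put $\varepsilon=\|S\|_{\rm F}/a^q$. By von Neumann's trace inequality, every $W\in\mathcal B$ satisfies

$$
\langle S,W\rangle-\varepsilon\mathcal R_q(W)\le\sum_i\max_{0\le y\le1}\{\sigma_i(S)y-\varepsilon\rho_q(y)\}.
$$

The $i$th concave maximization is solved by $y=\phi^{\circ q}(\sigma_i(S)/\|S\|_{\rm F})$. Thus $V$ attains the upper bound, and $\langle S,V-W\rangle\ge\varepsilon(\mathcal R_q(V)-\mathcal R_q(W))$. This implies (5). ∎

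### B.2 Proof of Lemma 4.7

For $j=(i,c)$, let $\pi_j(W)$ be the softmax probability of class $c$ on sample $i$. Since $-\nabla\mathcal L=n^{-1}\sum_j\pi_jA_j$, we may take

$$
\tilde\lambda_{t,j}\propto\sum_{l=0}^t\beta^l\pi_j(W_{t-l}).
$$

In particular, (1) shows that $M_t\ne0$.

Each $\log\pi_j$ is $2B$-Lipschitz in the spectral norm. For $t\ge1$,

$$
\|W_t-W_{t-l}\|_{\rm op}\le2\eta_0(\sqrt t-\sqrt{t-l})\le3l\eta_t.
$$

For large $t$, we have $\sum_l\beta^l(e^{6Bl\eta_t}-1)=O(\eta_t)$. Therefore

$$
\tilde\lambda_{t,j}=(1+O(\eta_t))\,\bar\pi_{t,j},\qquad\bar\pi_{t,j}:=\frac{\pi_j(W_t)}{\sum_{j'}\pi_{j'}(W_t)}. \tag{18}
$$

The lower bound on $\psi_t$ gives $\langle S_t,V_t\rangle\ge c_0r_t$. By (1) and (18), $\langle S(\bar\pi_t),V_t\rangle\ge c_0\gamma_*/(2\sqrt p)$ for large $t$.

Following Anonymous (2026), let $\mathcal F(W)=\log(e^{n\mathcal L(W)}-1)$. Expanding the product over samples gives

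$$
\mathcal F(W)=\log\sum_Q\exp\Big(-\sum_{j\in Q}z_j(W)\Big),
$$

where $Q$ ranges over nonempty sets containing at most one constraint per sample. Hence $m\ge-\mathcal F$, and second derivatives of $\mathcal F$ along directions in $\mathcal B$ are at most $n^2B^2$. Also,

$$
-\nabla\mathcal F(W_t)=\frac{\sum_j\pi_j(W_t)}{1-e^{-n\mathcal L(W_t)}}\,S(\bar\pi_t).
$$

The scalar factor is at least one by the union bound. For large $t$, it follows that

$$
\mathcal F(W_{t+1})\le\mathcal F(W_t)-\frac{c_0\gamma_*}{2\sqrt p}\eta_t+\frac{n^2B^2}2\eta_t^2.
$$

Summation gives $m(W_t)\ge H_t/C$ for all large $t$. Then $\pi_j(W_t)=e^{-z_j(W_t)}(1+O(e^{-H_t/C}))$, and (18) gives the tracking bound. No constant or starting time depends on $(\psi_t)$ except through $c_0$. ∎

### B.3 Proof of Lemma 4.8

By the definition of $\lambda_t$,

$$
E_t(\lambda^\circ)=\sum_j\lambda_j^\circ\log\lambda_j^\circ+\langle S(\lambda^\circ),W_t\rangle+\Phi(W_t).
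$$

Since $\langle S(\lambda^\circ),V_t\rangle\le\gamma_*$, equation (9) proves (6). Combining (6) with (8) and Lemma 4.7 gives

$$
E_{t+1}(\lambda^\circ)-E_t(\lambda^\circ)\le-\eta_t\big(\|S(\lambda_t)\|_*-\gamma_*\big)+C\eta_t\alpha_t. \tag{19}
$$

The first term is nonpositive and $\alpha_t$ is nonincreasing. Thus $E_t(\lambda^\circ)\le E_s(\lambda^\circ)+C\alpha_s(H_t-H_s)$. Pinsker's inequality and Lemma 4.7 now give (7).

For the last assertion, fix $\zeta>0$. There is $\zeta'>0$ such that

$$
\inf_{\lambda^\circ\in\Delta_*}\mathrm{KL}(\lambda^\circ\|\lambda)\ge\zeta/2\quad\Longrightarrow\quad\|S(\lambda)\|_*\ge\gamma_*+\zeta'.
$$

Otherwise, compactness gives a sequence $\lambda^{(l)}$ that satisfies the left-hand inequality and converges to some $\lambda^\circ\in\Delta_*$. For this fixed limit, $\mathrm{KL}(\lambda^\circ\|\lambda^{(l)})\to0$, even if $\lambda^\circ$ has zero coordinates. This is a contradiction.

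The right-hand side of (19) does not depend on $\lambda^\circ$, so it also bounds $g_{t+1}-g_t$. Suppose $\alpha_s$ is small enough that $s\ge\max\{t_0,1\}$, $C\alpha_s\le\zeta'/2$ and $C\alpha_s^2\le\zeta/2$. For $t\ge s$, the sequence $g_t$ decreases by at least $\eta_t\zeta'/2$ whenever $g_t\ge\zeta/2$. From below $\zeta/2$, one step cannot take it above $\zeta$.

Finally, $g_s\le\log|J|+2B\|W_s\|_{\rm op}\le CH_s$. The sequence therefore falls below $\zeta/2$ within additional length $O(H_s/\zeta')$ and remains at most $\zeta$ afterwards. Taking $C_\zeta$ large enough completes the proof. ∎
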